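\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\Edge}{\mathcal{E}}
\newcommand{\Flow}{\mathcal{S}}
\newcommand{\Sched}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\hQ}{\hat{Q}}
\newcommand{\hP}{\hat{P}}
\newcommand{\Expect}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title{Stability of Multi-hop Scheduling without Per-flow Information:
A Proof without Fluid Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the shadow-queue MaxWeight schedulers of Ji, Joo and Shroff for
multi-hop wireless networks with fixed routes, general interference and Markov
arrivals. Their throughput optimality was established through fluid limits. We
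give one short proof for all three schedulers: per-hop queues, per-link queues
with hop-count priority, and, when the flows form no loop, per-link FIFO queues.
As in the original result, the arrival rates, inflated by the scheduler's factor
$1+\epsilon$, must lie strictly inside the optimal throughput region. Two
deterministic lemmas bound the backlog by a function of the exogenous arrivals
alone. This bound yields the stability criterion that the original proof
verifies. It also shows that the backlog is tight, and almost surely lies in a
bounded set for a fraction of time arbitrarily close to one. We take these three
properties as the meaning of stability. Positive recurrence of individual
states, which the original wording asks for, can fail because the state contains
a running average.
\end{abstract}

\section{Introduction}\label{sec:int}

A link scheduler decides which of the mutually interfering links of a wireless
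network may transmit. It is throughput-optimal if it keeps the network stable
under every strictly feasible load. The back-pressure algorithm of Tassiulas and
Ephremides \cite{te} has this property, but it needs a separate queue for every
flow or destination at every node.

Several works reduce this burden. In \cite{bui}, the per-flow queues are replaced
by counters, called shadow queues. In \cite{liu}, flows are regulated by locally
measured average rates. Ji, Joo and Shroff \cite{jjs} dispense with per-flow
information altogether. They attach a shadow queue to each data queue, feed it
at $1+\epsilon$ times the running average of the data arrivals, and run
MaxWeight on the shadow queues. Their main result is that this is
throughput-optimal with per-hop queues (HQ-MWS), with per-link priority queues
(PLQ-MWS), and, if the flows form no loop, with per-link FIFO queues (FLQ-MWS).
Later works \cite{walton,bdw,lisrikant} achieve throughput optimality with
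per-link queues by other, proportional, policies.

The only proof of the result of \cite{jjs} that we know is the original one,
which follows the fluid limit method \cite{dai,andrews}. It extracts joint
limits of fourteen processes, derives their fluid equations, and estimates the
limiting shadow arrival rates through iterated limits. A Lyapunov argument and a
separate induction for each scheduler follow. The FIFO case also uses a ranking
algorithm with its own correctness proof.

This paper makes the following contributions.

First, we prove the result for HQ-MWS directly in discrete time. The shadow
arrivals are averages, so after a transient they are feasible \emph{in every
slot}. The shadow queues therefore fall below a deterministic constant and stay
there. Each queue then has a service guarantee on every time interval, and one
busy-period estimate bounds the data queues. The only probabilistic tools are
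the ergodic theorem and uniform integrability, both applied to the exogenous
arrivals.

Second, the proof uses just two properties of the scheduler. Checking them for
PLQ-MWS, and for FLQ-MWS without flow-loops, takes a few lines. We do not treat
the CSMA extensions in \cite{jjs}, which rest on an additional time-scale
separation assumption.

Finally, we make the notion of stability precise. It is phrased in \cite{jjs}
through positive recurrent states, but the process studied there may have no
recurrent state at all. We prove the criterion from which \cite{jjs} infers
stability, and we prove tightness and recurrence to a bounded set directly.

Much of the argument has earlier sources. The plan of treating the shadow queues
first, and then inducting on hops or link ranks, is that of \cite{jjs}. The
quadratic drift calculation is from \cite{te}, and Neely \cite{neely} uses it on
sample paths. Priority to packets near their source was analyzed for wireline
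networks by Chen and Yao \cite{chenyao} and, by a sample-path induction, by
Gamarnik \cite{gamarnik}. Closest in method is the work of Sinha and Modiano
\cite{sinha}, who combine Gamarnik's argument with MaxWeight on virtual queues
(see also \cite{dag}). Their virtual queues are fed by the sources along whole
routes, and they show that the data backlog is $o(t)$ for bounded i.i.d.\
arrivals. Here the shadow arrivals depend on upstream service, and an $o(t)$
bound is not enough. What we add is an induction hypothesis that handles both
points. It uses a slowly fading measure of past bursts, in the spirit of Loynes
\cite{loynes} and Cruz \cite{cruz}.

Section~\ref{sec:mod} sets up the model. Sections~\ref{sec:hq} and \ref{sec:lq}
treat per-hop and per-link queues, and Section~\ref{sec:con} concludes. The
common proof is in the Appendix.

\section{System Model}\label{sec:mod}

We use the model of \cite{jjs}. The network is a finite directed graph with link
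set $\Edge$. Time is slotted, and an active link can carry one packet per slot.
Let $\Sched\subseteq\{0,1\}^{\Edge}$ be the set of interference-free schedules
and $Co(\Sched)$ its convex hull. Each flow $s$ in a finite set $\Flow$ follows a
fixed loop-free route of at most $L^{\max}$ links.

Let $F_s(t)$ be the number of packets that flow $s$ injects in slots
$1,\dots,t$. The increments of $F_s$ form an irreducible positive recurrent
Markov chain on a set of nonnegative integers, and
\begin{equation}\label{eq:slln}
F_s(t)/t\to\lambda_s\in(0,\infty)\quad\text{with probability one.}
\end{equation}
(A flow of rate zero never injects a packet and is omitted.) The initial law of
the chain is arbitrary, subject to $\Expect F_s(t)/t\to\lambda_s$. This is
automatic for a fixed initial state or a stationary start, and the proof in
\cite{jjs} uses $\Expect F_s(t)=\lambda_st$. We need neither higher moments nor
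independence between flows.

The optimal throughput region is
\[
\Lambda^*\triangleq\Bigl\{\lambda \Bigm| \text{some }\psi\in Co(\Sched)
\text{ satisfies }\sum_{s\text{ uses }l}\lambda_s\le\psi_l
\text{ for all }l\in\Edge\Bigr\},
\]
and $\lambda$ is \emph{strictly inside} $\Lambda^*$ if all these inequalities
can be made strict.

Let $\X(t)$ be the state of the network and $\|\X(t)\|$ its size, as defined in
\eqref{eq:norm} below. We call the network \emph{stable} if all three of the
following hold.
\begin{itemize}
\item[(S1)] For each $\gamma>0$ there is a $b<\infty$ such that, from every
initial state and with probability one,
\[
\liminf_{n\to\infty}\frac1n\,\bigl|\{t\le n:\|\X(t)\|\le b\}\bigr|\ge1-\gamma.
\]
\item[(S2)] From every initial state, $\sup_t\Prob(\|\X(t)\|>b)\to0$ as
$b\to\infty$.
\item[(S3)] There is an integer $T>0$ such that $\Expect\|\X(nT)\|/n\to0$ along
every sequence of initial states with $\|\X(0)\|=n\to\infty$.
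\end{itemize}

The definition in \cite{jjs} asks that a countable Markov chain almost surely
reach a finite set of positive recurrent states. What is verified in
\cite[Appendix~A]{jjs} is (S3), with a limit superior below one in place of the
limit zero. The proof there ends by quoting \cite[Theorem~4]{andrews}, which
passes from that bound to the definition for time-homogeneous chains. We do not
use this theorem, because $\X$ is not time-homogeneous (see the remark in
Section~\ref{sec:opt}). We prove the recurrence statement (S1) instead. For a
time-homogeneous chain with finitely many states of each bounded size, (S1)
implies the definition in \cite{jjs}, since transient and null recurrent states
are visited with frequency zero.

We write $\|\cdot\|$ and $\|\cdot\|_2$ for the $L_1$ and Euclidean norms of a
vector, and $(z)^+\triangleq\max(z,0)$.

\section{Scheduling with Per-hop Queues}\label{sec:hq}

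We first recall the scheduler HQ-MWS of \cite{jjs}. We then state the result and
isolate the two properties on which its proof rests.

\subsection{Queue Structure and Scheduling Algorithm}\label{sec:desc}

For each link $l$ and each $k\le L^{\max}$, a FIFO data queue $(l,k)$ holds the
packets waiting to cross $l$ as their $k$-th hop. We write $i$ for a generic
queue and $N$ for the number of queues. Let $\Flow_i$ be the set of flows that
pass through queue $i$, and let $\rho_i\triangleq\sum_{s\in\Flow_i}\lambda_s$.

Let $Q_i(t)$ be the length of queue $i$ at time $t$, that is, at the end of slot
$t$. Let $A_i(t)$ count the packets, new or forwarded, that enter it in slots
$1,\dots,t$. Set $\Pi_i(t)=1$ if queue $i$ is scheduled in slot $t$, and
$\Pi_i(t)=0$ otherwise. A scheduled queue that is nonempty at the start of the
slot sends one packet. New and forwarded packets join their queues at the end of
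the slot.

Each queue has a shadow queue, a nonnegative counter that evolves
as\footnote{The proof is unchanged if the shadow arrivals are added before the
service is subtracted.}
\begin{equation}\label{eq:shadow}
\hQ_i(t)=\bigl(\hQ_i(t-1)-\Pi_i(t)\bigr)^++\hP_i(t),\qquad
\hP_i(t)\triangleq(1+\epsilon)\frac{A_i(t)}{t}.
\end{equation}
As in \cite{jjs}, the parameter $\epsilon>0$ is taken so small that
$(1+\epsilon)\lambda$ is strictly inside $\Lambda^*$. Such an $\epsilon$ exists
for every $\lambda$ strictly inside $\Lambda^*$.

\smallskip
\noindent\textbf{Per-Hop-Queue-based MaxWeight Scheduler (HQ-MWS):} In slot $t$,
breaking ties arbitrarily, choose
\[
k^*(l)\in\argmax_k\hQ_{l,k}(t-1),\qquad
M^*\in\argmax_{M\in\Sched}\sum_l\hQ_{l,k^*(l)}(t-1)\,M_l,
\]
and schedule the queues $(l,k^*(l))$ with $M^*_l=1$.
\smallskip

The state $\X(t)$ of \cite{jjs} consists of the ordered contents of the data
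queues, the vector $\hQ(t)$, and the vector $A(t)/(t+1)$. Its size is
\begin{equation}\label{eq:norm}
\|\X(t)\|\triangleq\|Q(t)\|+\bigl\lceil\|\hQ(t)\|\bigr\rceil
+\Bigl\lceil\frac{\|A(t)\|}{t+1}\Bigr\rceil
\le\|Q(t)\|+2\|\hQ(t)\|+N+2,
\end{equation}
where the inequality uses $\hP_i(t)\le\hQ_i(t)+1$.

\subsection{Throughput Optimality}\label{sec:opt}

The following is Proposition~1 of \cite{jjs}, with stability understood as in
Section~\ref{sec:mod}.

\begin{proposition}\label{pro:hq}
HQ-MWS is throughput-optimal: (S1)--(S3) hold whenever $\epsilon>0$ and
$(1+\epsilon)\lambda$ is strictly inside $\Lambda^*$.
\end{proposition}

The proof is in the Appendix. Besides the dynamics above, it uses only two
properties.
\begin{itemize}
\item[(P1)] There is a $\phi\in[0,1]^N$ with $\phi_i>(1+\epsilon)\rho_i$ for all
$i$, such that $\langle\hQ(t-1),\Pi(t)\rangle\ge\langle\hQ(t-1),\phi\rangle$ in
every slot.
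\item[(P2)] Each packet has a \emph{rank} in $\{1,\dots,K\}$, determined by its
flow and its current queue. The rank increases strictly along each route, and a
queue always sends one of its packets of least rank.
\end{itemize}

For HQ-MWS, (P2) holds with rank $k$ in queue $(l,k)$. For (P1), take
$\psi\in Co(\Sched)$ with $\psi_l>(1+\epsilon)\sum_k\rho_{l,k}$ for all $l$, and
split $\psi_l=\sum_k\phi_{l,k}$ so that $\phi_{l,k}>(1+\epsilon)\rho_{l,k}$. With
$q=\hQ(t-1)$,
\[
\langle q,\phi\rangle\le\sum_lq_{l,k^*(l)}\psi_l
\le\sum_lq_{l,k^*(l)}M^*_l=\langle q,\Pi(t)\rangle.
\]

In outline, (P1) drives the shadow queues below a constant $B$. From then on,
the service offered to a queue over any interval is at least its shadow arrivals
minus $B$. Suppose that the backlog of rank below $k$ is already under control.
Then the running average at each queue reflects all its traffic of rank at most
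$k$, and the factor $1+\epsilon$ makes the offered service exceed the rate of
that traffic. By (P2), this traffic is served first, so its backlog is under
control too.

\emph{Remark:} Two examples, each with one link and one flow, explain the form
of (S1). First, let the arrivals be Bernoulli with an irrational mean. The
component $A(t)/(t+1)$ of $\X(t)$ is rational and converges to that mean. Almost
surely, then, no state is visited infinitely often, so the definition in
\cite{jjs} fails if it is applied literally to $\X$.

Second, one cannot ask for finite mean return times to a bounded set without a
further moment assumption. Start empty, and suppose that $m$ packets arrive in
slot~1. Then $\hQ(t)\ge m\log(t+1)-t$. For large $m$, this concave function
exceeds any fixed $b$ throughout $1\le t\le m\log m$. The mean return time is
therefore infinite for i.i.d.\ arrivals with
$\Expect[F(1)\log(1+F(1))]=\infty$, which the model allows.

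\section{Scheduling with Per-link Queues}\label{sec:lq}

We now obtain Propositions~2 and 4 and Corollary~5 of \cite{jjs} by checking
(P1) and (P2).

\subsection{MaxWeight Algorithm with Per-link Queues}

Each link now has one data queue and one shadow queue. The dynamics are those of
Section~\ref{sec:desc}, with $i$ ranging over $\Edge$.

\smallskip
\noindent\textbf{Per-Link-Queue-based MaxWeight Scheduler (LQ-MWS):} In slot
$t$, choose $\Pi(t)\in\argmax_{M\in\Sched}\langle\hQ(t-1),M\rangle$.
\smallskip

This schedule is also a maximizer over $Co(\Sched)$. Hence (P1) holds whenever
$(1+\epsilon)\lambda$ is strictly inside $\Lambda^*$, and only (P2) depends on
the queueing discipline.

\subsection{LQ-MWS with Priority Discipline}

Under PLQ-MWS, an active link sends a packet that has made the fewest hops, with
ties resolved in FIFO order.

\begin{proposition}\label{pro:plq}
Under PLQ-MWS, (S1)--(S3) hold whenever $\epsilon>0$ and $(1+\epsilon)\lambda$
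is strictly inside $\Lambda^*$.
\end{proposition}

\begin{IEEEproof}
Give rank $k$ to a packet waiting for its $k$-th hop. Then (P2) holds, and the
Appendix applies.
\end{IEEEproof}

\subsection{LQ-MWS with FIFO Discipline}

Under FLQ-MWS, each link serves its packets in FIFO order. Draw an arc $l\to l'$
between two links whenever some flow crosses $l$ before $l'$. A \emph{flow-loop},
in the sense of \cite{jjs}, is a directed cycle of such arcs.

\begin{proposition}\label{pro:flq}
Suppose that there is no flow-loop. Under FLQ-MWS, (S1)--(S3) hold whenever
$\epsilon>0$ and $(1+\epsilon)\lambda$ is strictly inside $\Lambda^*$.
\end{proposition}

\begin{IEEEproof}
Number the links in a topological order of the arcs, and give each packet the
number of its current link as its rank. Ranks increase along routes, and all
packets in one queue have the same rank. Thus (P2) holds, and the Appendix
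applies.
\end{IEEEproof}

\begin{corollary}
The conclusion of Proposition~\ref{pro:flq} holds in every tree network.
\end{corollary}

Indeed, the route segments of a flow-loop would join into a closed walk that
never immediately reverses a link, and a tree has no such walk.

\section{Conclusion}\label{sec:con}

We derived the stability of HQ-MWS, of PLQ-MWS, and of FLQ-MWS without
flow-loops, in the sense of (S1)--(S3), from one sample-path bound. The running
averages in the algorithm already smooth the traffic that MaxWeight sees, so no
rescaling is needed. Our constants grow exponentially with the number of ranks
and are not meant as delay estimates. The argument does not cover FLQ-MWS with
flow-loops, where (P2) is unavailable.

\appendix[Proof of Proposition~\ref{pro:hq}]

Assume (P1) and (P2). Choose $\delta>0$ such that
\begin{equation}\label{eq:delta}
(1+\epsilon)\rho_i+2\delta\le\phi_i\quad\text{for all }i,\qquad
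2\delta\le\epsilon\lambda_s\quad\text{for all }s.
\end{equation}
Let $x\triangleq\|Q(0)\|+\|\hQ(0)\|$. The two lemmas below are deterministic,
and concern a fixed arrival path that satisfies \eqref{eq:slln}.

The letter $C$ denotes finite constants that depend only on the network, the
rates and $\epsilon$. The letter $\tau$ denotes finite quantities that may also
depend on the arrival path. Neither depends on the initial state or on the
tie-breaking, and both may change from one occurrence to the next. A statement
holds \emph{eventually} if it holds for all $t\ge Cx+\tau$, for some such $C$
and $\tau$.

We begin with the shadow queues.

\begin{lemma}\label{lem:shadow}
Eventually, $\|\hQ(t)\|_2\le B\triangleq2N/\delta+1$.
\end{lemma}

\begin{IEEEproof}
A packet enters queue $i$ at most once. There are at most $x$ initial packets,
and at most $N$ of them move in any slot. Hence
\begin{equation}\label{eq:upper}
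\hP_i(t)\le(1+\epsilon)\Bigl(\sum_{s\in\Flow_i}\frac{F_s(t)}{t}
+\min\Bigl\{\frac xt,N\Bigr\}\Bigr).
\end{equation}
The sum tends to $\rho_i$. Using the term $x/t$ and \eqref{eq:delta}, we find a
time $t_0\le Cx+\tau$ such that $\hP_i(t)\le\phi_i-\delta$ for all $i$ and all
$t>t_0$. Using the term $N$ and summing over $t\le t_0$, we get
$\|\hQ(t_0)\|_2\le x+Ct_0+\tau\le Cx+\tau$.

Let $t>t_0$ and $q=\hQ(t-1)$. Squaring \eqref{eq:shadow}, and then using (P1)
and $\|q\|\ge\|q\|_2$, gives
\[
\|\hQ(t)\|_2^2\le\|q\|_2^2+2\langle q,\hP(t)-\Pi(t)\rangle+2N
\le\|q\|_2^2-2\delta\|q\|_2+2N.
\]
The right side is at most $(\|q\|_2-\delta/2)^2$ if $\|q\|_2\ge2N/\delta$, and at
most $B^2$ otherwise. Thus
$\|\hQ(t)\|_2\le\max\{B,\|\hQ(t-1)\|_2-\delta/2\}$, and the bound holds for all
$t\ge t_0+2\|\hQ(t_0)\|_2/\delta$.
\end{IEEEproof}

For the data queues, we measure the largest past burst of each flow, discounted
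at the small rate $\eta\triangleq\delta/(|\Flow|(2N)^K)$:
\begin{equation}\label{eq:W}
W_s(t)\triangleq\max_{0\le v\le u\le t}
\bigl\{F_s(u)-F_s(v)-\lambda_s(u-v)-\eta(t-v)\bigr\}.
\end{equation}
By definition, $W_s(t)\ge0$, and for all $u\le t$,
\begin{align}
F_s(t)-F_s(u)-\lambda_s(t-u)&\le W_s(t)+\eta(t-u),\label{eq:Wa}\\
W_s(u)&\le W_s(t)+\eta(t-u).\label{eq:Wb}
\end{align}
Put $V(t)\triangleq B+1+\sum_sW_s(t)$. Since
$W_s(t)\le2\max_{u\le t}|F_s(u)-\lambda_su|$, we have $V(t)=o(t)$ by
\eqref{eq:slln}. Let $Z_k(t)$ be the number of packets of rank at most $k$ in the
network at time $t$.

\begin{lemma}\label{lem:data}
For $0\le k\le K$, eventually $Z_k(t)\le(2N)^kV(t)$.
\end{lemma}

\begin{IEEEproof}
We use induction on $k$.

\noindent\textbf{Base Case:} No packet has rank $0$, so $Z_0(t)=0$.

\noindent\textbf{Induction Step:} Suppose that eventually $Z_{k-1}(t)\le cV(t)$,
where $c=(2N)^{k-1}$. Fix a queue $i$, and let $J\subseteq\Flow_i$ be the set of
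flows whose rank at $i$ is at most $k$. Let $Y(t)$ count the packets of these
flows that are in queue $i$ \emph{or have yet to reach it}. It suffices to show
that eventually $Y(t)\le2cV(t)$, and then to sum over the $N$ queues. We may
assume $J\ne\emptyset$. Write $G\triangleq\sum_{s\in J}F_s$ and
$\sigma\triangleq\sum_{s\in J}\lambda_s$.

By (P2), a packet of $J$ that has yet to reach $i$ has rank below $k$. So,
eventually,
\[
A_i(t)\ge G(t)-Z_{k-1}(t)\ge G(t)-cV(t).
\]
The right side depends only on the arrival path and equals $\sigma t+o(t)$.
Also, $(1+\epsilon)\sigma\ge\sigma+2\delta$ by \eqref{eq:delta}. With
Lemma~\ref{lem:shadow}, we obtain a time $t_1\le Cx+\tau$ such that
\[
\hP_i(t)\ge\sigma+\delta,\qquad\hQ_i(t)\le B,\qquad Z_{k-1}(t)\le cV(t)
\qquad\text{for all }t\ge t_1.
\]

Let $t_1\le u\le t$. Summing \eqref{eq:shadow} shows that queue $i$ is scheduled
in at least $(\sigma+\delta)(t-u)-B$ of the slots $u+1,\dots,t$. Suppose that it
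holds a packet of $J$ at each of the times $u+1,\dots,t$. By (P2), it then sends
a packet of $J$ in each of these scheduled slots, except possibly slot $u+1$.
Since $Y$ grows only through exogenous arrivals,
\begin{equation}\label{eq:busy}
Y(t)\le Y(u)+G(t)-G(u)-(\sigma+\delta)(t-u)+B+1.
\end{equation}

For $u=t_1$, this inequality, with $Y(t)\ge0$ and $Y(t_1)\le x+G(t_1)$, would give
\[
(\sigma+\delta)t-G(t)\le x+(\sigma+\delta)t_1+B+1\le Cx+\tau.
\]
That is eventually false, because the left side is $\delta t+o(t)$. So,
eventually, there is a last time $u\in(t_1,t]$ at which queue $i$ holds no packet
of $J$. At that time every packet counted by $Y$ has rank below $k$, and
\eqref{eq:Wb} gives
\[
Y(u)\le Z_{k-1}(u)\le cV(u)\le cV(t)+c|\Flow|\eta(t-u).
\]
Inequality \eqref{eq:busy} applies to this $u$. Inserting the last bound and
\eqref{eq:Wa}, we get
\[
Y(t)\le(c+1)V(t)+\bigl((c+1)|\Flow|\eta-\delta\bigr)(t-u)\le2cV(t),
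\]
since $c+1\le2c\le(2N)^K$.
\end{IEEEproof}

We have $Z_K(t)=\|Q(t)\|$ and $V(t)\ge1$. The two lemmas and \eqref{eq:norm}
therefore give a constant $C$ and an almost surely finite $\tau$, both fixed from
now on, such that from every initial state
\begin{equation}\label{eq:main}
\|\X(t)\|\le CV(t)\qquad\text{for all }t\ge Cx+\tau.
\end{equation}
It remains to read off stability.

\emph{Proof of (S1) and (S2).} Fix a flow $s$. First give its arrival chain the
stationary law $\Prob^*$, which is ergodic, and extend the chain and $F_s$ to
negative times. Let $W_s^*(t)\ge W_s(t)$ be defined as in \eqref{eq:W}, with the
supremum taken over all integers $v\le u\le t$. It is almost surely finite,
because the ergodic theorem gives $F_s(v)-\lambda_sv=o(|v|)$ as $v\to-\infty$.
Hence $p_s(b)\triangleq\Prob^*(W_s^*(0)>b)\to0$ as $b\to\infty$. The sequence
$W_s^*$ is stationary and ergodic, so
\[
\sup_t\Prob^*(W_s(t)>b)\le p_s(b),\qquad
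\limsup_{n\to\infty}\frac1n\bigl|\{t\le n:W_s(t)>b\}\bigr|\le p_s(b)
\quad\Prob^*\text{-a.s.}
\]
The stationary distribution gives positive mass to every state, so the actual
law of the flow is absolutely continuous with respect to $\Prob^*$. Under the
actual law, the second bound therefore still holds almost surely, and
$\sup_t\Prob(W_s(t)>b)\to0$ as $b\to\infty$. A union bound over the flows gives
(S1) and (S2) with $V(t)$ in place of $\|\X(t)\|$.

Now (S1) follows at once from \eqref{eq:main}. So does (S2), since
\[
\Prob(\|\X(t)\|>b)\le\Prob(Cx+\tau>t)+\Prob(CV(t)>b),
\]
where the first term vanishes as $t\to\infty$, and finitely many values of $t$
do not affect tightness.

\emph{Proof of (S3).} Take $T=\lceil C\rceil+1$, and drive all the initial
states by the same arrivals. If $\|\X(0)\|=n$, then $x\le n$, so
$nT\ge Cx+\tau$ once $n\ge\tau$. For such $n$, \eqref{eq:main} gives
$\|\X(nT)\|/n\le CV(nT)/n$, which tends to zero almost surely.

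To take expectations, we use the following bounds, the second of which comes
from \eqref{eq:upper}:
\[
\|Q(nT)\|\le n+\sum_sF_s(nT),\qquad
\|\hQ(nT)\|\le n+(1+\epsilon)N\sum_{t=1}^{nT}
\Bigl(N+\sum_s\frac{F_s(t)}t\Bigr).
\]
By \eqref{eq:norm}, $\|\X(nT)\|/n$ is thus at most a constant plus a constant
multiple of a convex combination of the variables $F_s(t)/t$. These variables
are nonnegative, and they and their means converge to $\lambda_s$. By
Scheff\'e's lemma they converge in $L_1$, so they are uniformly integrable, and
so are their convex combinations. Hence $\Expect\|\X(nT)\|/n\to0$.

We have used only (P1) and (P2), so this proves Proposition~\ref{pro:hq}
together with Propositions~\ref{pro:plq} and \ref{pro:flq}.\hfill$\blacksquare$

\end{document}
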